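# On the Accuracy and the Number of the Nondominated Points of the Multiobjective Pijavskiĭ-Shubert Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** The multiobjective Pijavskiĭ-Shubert method samples a lattice. We study the nondominated points of this sample for smooth problems with $n$ variables and $m\le n$ objectives whose optima are interior nondegenerate folds. For analytic, strongly concave objectives and almost every shape of the search box, their Hausdorff distance from the Pareto set at mesh $h$ is $h^{n/(n+g)+o(1)}$. Here $g$ is the dimension of the cone swept by the span of the gradients along the Pareto set. Unless this span is locally constant, a random sample of equal density is more accurate by a power of $h$. When the span differs at almost every pair of optima, we also prove a limit law, in probability over the box, for the number of nondominated points. In the plane, under a Morse condition, the law holds for every box, and its constant is explicit for strongly concave objectives.

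**Keywords:** Global and Lipschitz optimization · Multiobjective optimization · Nondominated points · Geometry of numbers

## 1 Introduction

Deterministic global methods are valued because they explore the decision space systematically. Lovison and Hartikainen [12] extended one of them, the Pijavskiĭ-Shubert algorithm, to several objectives. Their method, called mPS, halves boxes, evaluates the objectives at the corners, and discards the boxes whose Lipschitz bounds are dominated. It returns a covering of the Pareto set and a finite set of nondominated points. In a comparison with an evolutionary method they found these points more accurate, but sparser. It is natural to ask how accurate and how numerous they are in general.

The related literature that we know takes one of two viewpoints:

1. the sample is a space-filling design, and one bounds the optimality gap of its nondominated points, as in [15], or
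2. the sample consists of independent random vectors, and one counts its maxima, as in [4,5].

Neither captures the arithmetic of a regular subdivision. The points of mPS lie on families of parallel hyperplanes. Where one family is almost tangent to the level sets of all the objectives, the region dominating a poor point can fit between two hyperplanes, and the poor point survives. We call this a *resonance*.

In this paper we show that resonances determine the accuracy of the method. Let $h$ be the mesh, put $r=m-1$, and let the problem be regular in the sense of Section 3. The dimension $g$ mentioned in the abstract satisfies $r\le g\le\min\{n,2r\}$.

- Suppose that the objectives are strongly concave, and either analytic or such that $g=\min\{n,2r\}$. Then the Hausdorff error has exponent exactly $n/(n+g)$ for almost every lattice. If $g=n$, it has order $h^{1/2}$ for every lattice. Without concavity the lower bounds remain, and both bounds hold for the square root of the optimality gap (Theorem 1). Random samples attain the exponent $n/(n+r)$.
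- If the span of the gradients differs at almost every pair of optima, the number of nondominated points times $h^{2nr/(n+r)}$ converges in probability to a positive constant (Theorem 2).
- For $n=m=2$, under a Morse condition, this limit holds for every lattice. For strongly concave objectives we compute it in closed form (Theorem 3).

The closest earlier results concern the convex hull of the lattice points in a large ball, studied by Bárány and Larman [3] and, in the plane, by Balog and Deshouillers [2]. We borrow the use of the flatness theorem from that subject. The passage to random lattices follows the method of Marklof and Strömbergsson [14], applied in [13] to smallest denominators. The summation of areas over mediants in Section 4.3 is in the spirit of [9].

## 2 The mPS Algorithm and Its Grid

We maximize $f=(f_0,\dots,f_r)$ on a compact box $D\subset\mathbb R^n$, where $1\le r<n$ and $f$ is $C^\infty$ near $D$. Vector inequalities are componentwise, and a scalar added to a vector is added to each component. A point $y$ *dominates* $x$ if $f(y)\ge f(x)$ and $f(y)\ne f(x)$. We write $nd(X)$ for the nondominated points of a finite set $X$. The *optimality gap* (see [18]) is
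$$u(x)=\max_{y\in D}\min_j\,\bigl(f_j(y)-f_j(x)\bigr).$$
It is continuous and nonnegative, and its zero set is the set $W$ of weak Pareto optima. The maximum is attained at a point of $W$, since otherwise it could be increased.

We run mPS on a parallelepiped $D'=x_*+A[0,1]^n\subseteq D$ containing $W$ in its interior. Each iteration halves all the sides of the active cells and evaluates $f$ at the new corners. A cell $I$ is then discarded if, for each corner $y$, the vector $(f_j(y)+L_j\operatorname{diam}I)_j$ is dominated by a computed value. The $L_j$ are Lipschitz constants of the $f_j$.

**Proposition 1.** *For large $i$, the nondominated points among those evaluated in the first $i$ iterations form the set*
$$N_h:=nd\bigl((x_*+h\Lambda)\cap D\bigr),\qquad h=2^{-i}|\det A|^{1/n},\quad \Lambda=|\det A|^{-1/n}A\mathbb Z^n .$$

*Proof.* A grid point of $D'$ that was not evaluated lies in a discarded cell. By the Lipschitz bound, an evaluated point dominates it. On $D\setminus D'$ the gap is bounded below by a positive constant. So for large $i$ every point there is dominated by a grid point close to $W$, hence in $D'$. The claim follows by transitivity. □

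From now on $h\to0$, $\Lambda$ is a lattice of covolume one, and $x_*$ is arbitrary.

## 3 Regular Problems and Lattices

### 3.1 Regular Problems

Let $H_j$ be the Hessian of $f_j$. For weights $\lambda$, put $\varphi_\lambda=\sum\lambda_jf_j$ and $H_\lambda=\sum\lambda_jH_j$. Let $K(p)=\ker Df(p)$ and let $\pi_p$ be the orthogonal projection onto it. Thus $K(p)^\perp$ is the span of the gradients. We call $f$ *regular* if the following two conditions hold.

- **(R1)** $W\subset\operatorname{int}D$, and $Df(p)$ has rank $r$ at each $p\in W$. There are then unique weights $\lambda=\lambda(p)\ge0$ of sum one with $\nabla\varphi_\lambda(p)=0$. We require $H_\lambda(p)$ to be negative definite on $K(p)$.
- **(R2)** Let $P^\circ$ be the set of $p\in W$ such that all $\lambda_j(p)>0$ and no $y\neq p$ has $f(y)\ge f(p)$. Then $P^\circ$ is dense in $W$, and $W\setminus P^\circ$ has zero $r$-dimensional measure.

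Condition (R1) is Smale's second order condition [17]. By (R2), $W$ is the closure of the Pareto set. Concavity is not required, and $W$ may be disconnected. Strongly concave objectives are regular whenever $W\subset\operatorname{int}D$ and the rank on $W$ is $r$. In that case the maximizers of the $\varphi_\lambda$ parametrize $W$ smoothly by a simplex, whose interior corresponds to $P^\circ$.

We assume regularity throughout. Near a point of $W$, renumber the objectives so that $\lambda_0>0$. The Morse lemma with parameters gives coordinates $(s,\omega)\in\mathbb R^r\times\mathbb R^{n-r}$ in which
$$f=(\gamma(s)-|\omega|^2,\ s),\qquad \partial_j\gamma=-\lambda_j/\lambda_0. \tag{1}$$
Let $\Sigma$ be the singular set of $f$ in a small neighborhood of $W$. It is the $r$-manifold $\{\omega=0\}$, and it is transversal to $K$.

- Every point of a smaller neighborhood $U$ of $W$ is uniquely $p+z$, with $p\in\Sigma$ and $z\in K(p)$ small. Its distance from $\Sigma$ is comparable to $|z|$.
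- Lebesgue measure on $U$ is $(1+O(|z|))\,dz\,d\nu(p)$. Here $\nu$ is surface measure on $\Sigma$ times the Jacobian of the orthogonal projection $T_p\Sigma\to K(p)^\perp$.

The letters $c,C$ denote positive constants that may change from line to line. They do not depend on $h$, or on $\Lambda$ unless indicated.

**Proposition 2.**

1. *If $x$ is close to $W$ and $t=\operatorname{dist}(x,\Sigma)$, there is $p\in\Sigma$ with $|p-x|\le Ct$ and $f(p)\ge f(x)+ct^2$.*
2. *Each point of $P^\circ$ has a neighborhood $V$ in $\Sigma$, with constants depending on $V$, such that the following holds. If $p\in V$, $|x-p|\le t\le c$ and $f(x+v)\ge f(x)$, then $|v|\le Ct$ and $|v-\pi_pv|\le Ct^2$.*
3. *If $p\in\Sigma$, $0<t\le c$ and $f(p)\ge f(x)+t^2$, then $x$ is dominated by every point of the ellipsoid*
$$E(p,t)=\{p+v:\ |\pi_pv|^2/t^2+|v-\pi_pv|^2/t^4\le c^2\}.$$

*Proof.* 1. If $x=(s,\omega)$, take $p=(s+\varepsilon|\omega|^2,0)$ with $\varepsilon>0$ small and fixed.

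2. By compactness and the definition of $P^\circ$, if $V$ and $t$ are small then $x$ and $x+v$ lie in a chart where all $\partial_j\gamma\le-c$. Write $x=(s,\omega)$ and $x+v=(s+\sigma,\omega')$. By (1), $\sigma\ge0$ and
$$c|\sigma|+|\omega'|^2\le|\omega|^2\le Ct^2 .$$
Hence $|v|\le Ct$. Moreover $\nabla f_j(p)\cdot v=\sigma_j+O(t^2)=O(t^2)$ for $j\ge1$, and these gradients form a basis of $K(p)^\perp$.

3. The gradients at $p$ are orthogonal to $K(p)$. So Taylor's formula gives $|f_j-f_j(p)|<t^2$ on $E(p,t)$ if $c$ is small. □

Taking $x=p$ and $t=0$ in part 2 shows that $P^\circ$ is open in $\Sigma$.

### 3.2 Lattices

Let $X_n$ be the space of lattices of covolume one and $\mu$ its invariant probability measure. The measure $\mu$ is preserved by matrices of determinant $\pm1$ and by passing to the dual lattice $\Lambda^*$. Statements for $\mu$-almost every $\Lambda$ apply to Lebesgue-almost every $A$ in Proposition 1. We write $\rho$ for the covering radius of $\Lambda$, and $[y]$ for a point of $x_*+h\Lambda$ nearest to $y$. We use the following facts.

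- **(L1)** If a convex body misses $x_*+h\Lambda$, there is a nonzero $q\in\Lambda^*$ such that $q\cdot x$ varies by at most $C_nh$ on the body (the flatness theorem, see [10]).
- **(L2)** The probability that $\Lambda$ has a nonzero point in a measurable set $E$ is at most $\operatorname{vol}E$ (Siegel [16]).
- **(L3)** The probability that $\Lambda$ misses $E$ is at most $C_n/\operatorname{vol}E$ (Athreya and Margulis [1, Theorem 2.2]).
- **(L4)** If $\Phi\in L^2(\mu)$ has mean zero, then $\int\Phi(S\Lambda)\Phi(\Lambda)\,d\mu\to0$ as $S\to\infty$ in $SL_n(\mathbb R)$ (Howe and Moore [8]).
- **(L5)** Let $n=2$, let $R_\theta$ be the rotation by $\theta$, and give $\theta$ an absolutely continuous distribution. As $T\to\infty$, the law of $\operatorname{diag}(1/T,T)R_\theta\Lambda$ tends weakly to $\mu$, for every $\Lambda$. So does the law of $\{(d/T,\,T(l-d\theta)):d,l\in\mathbb Z\}$ (see [6] and [14, Section 5]).

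## 4 Convergence of the Nondominated Points

### 4.1 Accuracy

We measure accuracy by the Hausdorff distance $d_{\mathcal H}(N_h,W)$ and by
$$\varepsilon_h=\max_{x\in N_h}u(x)^{1/2}.$$
Let $g$ be the maximal rank of the map $(p,\xi)\mapsto\xi$ on the bundle $\{(p,\xi):p\in P^\circ,\ \xi\in K(p)^\perp\}$. Then $r\le g\le\min\{n,2r\}$, and $g=r$ exactly when $K$ is locally constant on $P^\circ$.

We first show that a poor nondominated point requires a resonance.

**Proposition 3.** *Let $x\in N_h$, $p\in\Sigma$, $0<t\le c$ and $f(p)\ge f(x)+t^2$. Then some nonzero $q\in\Lambda^*$ satisfies*
$$|q|\le Ch/t^2,\qquad|\pi_pq|\le Ch/t. \tag{2}$$
*In particular $\varepsilon_h\le C(\Lambda)h^{1/2}$ for small $h$. If $f$ is analytic or $g=\min\{n,2r\}$, then for small $t$*
$$\mu\{\varepsilon_h\ge t\}\le Ch^n/t^{n+g}. \tag{3}$$

*Proof.* By Proposition 2(3), $E(p,t)$ contains no grid point. Its width along $q$ is $2c(t^2|\pi_pq|^2+t^4|q-\pi_pq|^2)^{1/2}$, so (L1) gives (2). If $\varepsilon_h\ge t$, this applies with some $p\in W$. The bound on $\varepsilon_h$ follows because $\Lambda^*$ has a shortest nonzero vector.

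The set $Y=\{\xi\in K(p)^\perp:p\in W,\ |\xi|\le1\}$ can be covered by $Ct^{-g}$ balls of radius $t$. This is trivial if $g=n$. If $g=2r$, it holds because $Y$ lies in finitely many Lipschitz images of $2r$-dimensional cubes.

If $f$ is analytic, cover $W$ by finitely many closed coordinate balls of $\Sigma$ whose interiors meet $P^\circ$. By analytic continuation, the rank of $(p,\xi)\mapsto\xi$ is at most $g$ over each ball. So $Y$ lies in a compact subanalytic set of dimension at most $g$, and such a set has the required coverings [19, Chapter 5].

Put $Q=Ch/t^2$. By (2), $q/Q$ lies within $t$ of $Y$. Thus $q$ belongs to a fixed set of volume at most $CQ^nt^{n-g}=Ch^n/t^{n+g}$, and (L2) gives (3). □

Conversely, a resonance produces a poor nondominated point. This step needs care, because a thin dominating region may still meet the lattice hyperplane through the point itself.

**Proposition 4.** *Each point of $P^\circ$ has a connected neighborhood $V\subset P^\circ$ and a constant $c>0$ with the following property. Let $p\in V$, $0\ne q\in\Lambda^*$ and $t=|\pi_pq|/|q|$. If*
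$$\rho h\le ct,\qquad t\le c,\qquad t^2|q|\le ch,$$
*then $N_h$ contains a point at distance at least $ct$ from $\Sigma$.*

*Proof.* For weights $\lambda'$ of sum one and $z\in K(p)$, put $\Psi(\lambda',z)=\nabla\varphi_{\lambda'}(p+z)$. This map vanishes at $(\lambda(p),0)$, and its derivative there is invertible. Indeed the variations of $\lambda'$ are mapped isomorphically onto $K(p)^\perp$, and $\pi_pH_\lambda$ is invertible on $K(p)$.

Fix a small $\varepsilon>0$. By the inverse function theorem, uniformly for $p\in V$, we can solve
$$\nabla\varphi_{\lambda'}(p+z)=\varepsilon q/|q|,\qquad|\lambda'-\lambda(p)|+|z|\le C\varepsilon. \tag{4}$$
Then $\lambda'>0$, and $H_{\lambda'}=H_{\lambda'}(p)$ is uniformly negative definite on $K(p)$. Projecting (4) onto $K(p)$ gives $\varepsilon t=|\pi_pH_{\lambda'}z+O(|z|^2)|$. So $|z|$ is comparable to $\varepsilon t$.

Let $x=[p+z]$, and choose $x+v\in N_h$ with $f(x+v)\ge f(x)$. Since $|x-p|\le Ct$, Proposition 2(2) gives $|v|\le Ct$ and $|v-\pi_pv|\le Ct^2$. Therefore
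$$|q\cdot v|\le Ct^2|q|<h$$
if $c$ is small. As $q\cdot v\in h\mathbb Z$, we get $q\cdot v=0$.

By (4), it follows that $\nabla\varphi_{\lambda'}(x)\cdot v\le C\rho h|v|$. Also $H_{\lambda'}(v,v)\le-c_1|v|^2+Ct^2|v|$, with $c_1>0$ fixed. Taylor's formula now yields
$$0\le\varphi_{\lambda'}(x+v)-\varphi_{\lambda'}(x)\le C(\rho h+t^2)|v|-\tfrac12c_1|v|^2+Ct|v|^2 .$$
So $|v|\le C(\rho h+t^2)\le Cct$. If $c$ is small compared with $\varepsilon$, then $x+v$ is much closer to $p+z$ than $p+z$ is to $\Sigma$. □

**Proposition 5.** *For small $t$, outside a set of lattices of measure at most $Ct^{n+g}/h^n$, the condition $\rho h\le ct$ implies that $N_h$ has a point at distance at least $ct$ from $\Sigma$. If $g=n$, then for every $\Lambda$ and all small $h$ it has a point at distance at least $c(\Lambda)h^{1/2}$ from $\Sigma$.*

*Proof.* Choose $p_0\in P^\circ$ over which the rank $g$ is attained, and let $V$ be its neighborhood from Proposition 4. We construct a subset $\mathcal T_t$ of the punctured unit ball, of volume at least $ct^{n-g}$, such that every $q\in\mathcal T_t$ has $t\le|\pi_pq|/|q|\le2t$ for some $p\in V$.

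If $g=r$, take all the $q$ satisfying this with $p=p_0$.

If $g>r$, the cone $\bigcup_{p\in V}K(p)^\perp$ contains an embedded closed $g$-dimensional disc $\mathcal M$. As $g>r$, we may shrink it so that it misses $K(p_0)^\perp$. We rescale it into the ball of radius $1/2$, and let $\mathcal T_t$ be its $ct$-neighborhood. For $q\in\mathcal T_t$, the ratio $|\pi_pq|/|q|$ is at most $t$ at some $p\in V$ and exceeds $t$ at $p_0$. By connectedness it equals $t$ somewhere in $V$.

Put $Q=ch/(4t^2)$. Any $q\in\Lambda^*\cap Q\mathcal T_t$ satisfies the hypotheses of Proposition 4 once $\rho h\le ct$. The set $Q\mathcal T_t$ has volume at least $ch^n/t^{n+g}$, so (L3) proves the first claim.

If $g=n$, then $\mathcal M$ has interior. The directions of lattice vectors are dense, so some fixed $q\in\Lambda^*$ has a multiple in $\mathcal M$. Apply Proposition 4 to this $q$ with $t=(ch/|q|)^{1/2}$. □

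These propositions determine the exponent.

**Theorem 1.** *Let $f$ be regular, and either analytic or such that $g=\min\{n,2r\}$. Put $\beta=n/(n+g)$.*

1. *For every $\tau\ge1$,*
$$\liminf_{h\to0}\ \mu\{\tau^{-1}h^\beta\le\varepsilon_h\le\tau h^\beta\}\ge1-C\tau^{-(n+g)} .$$
2. *Along $h=h_02^{-i}$, for almost every $\Lambda$, we have $h^\beta/i\le\varepsilon_h\le i\,h^\beta$ for all large $i$.*
3. *If $g=n$, then $c(\Lambda)h^{1/2}\le\varepsilon_h\le C(\Lambda)h^{1/2}$ for every $\Lambda$ and all small $h$.*

*The lower bounds also hold for $d_{\mathcal H}(N_h,W)$. If the objectives are strongly concave, so do the upper bounds.*

*Proof.* A point near $W$ at distance $t$ from $\Sigma$ is at distance at least $t$ from $W$. By Proposition 2(1), its gap is at least $ct^2$. Parts 1 and 3 now follow from Propositions 3 and 5, with $t$ a constant multiple of $\tau^{\pm1}h^\beta$ in part 1. The condition $\rho h\le ct$ eventually holds for each lattice, since $\beta<1$. For part 2, take $\tau=i$ and apply the Borel–Cantelli lemma.

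Suppose that the objectives are strongly concave. Then so is $y\mapsto\min_j(f_j(y)-f_j(x))$. This function vanishes at $x$ and has its maximum in $W$, so $u(x)\ge c\operatorname{dist}(x,W)^2$.

For the other half of the Hausdorff distance, let $p\in W$ and choose $x\in N_h$ with $f(x)\ge f([p])$. With $\lambda=\lambda(p)$,
$$c|x-p|^2\le\varphi_\lambda(p)-\varphi_\lambda(x)\le\varphi_\lambda(p)-\varphi_\lambda([p])\le C\rho^2h^2 .$$
Thus $d_{\mathcal H}(N_h,W)\le C(\varepsilon_h+\rho h)$. □

For comparison, let $X$ consist of $\lceil h^{-n}\operatorname{vol}D\rceil$ independent uniform points of $D$. By the $\varepsilon$-net theorem [7], with probability tending to one $X$ meets every ellipsoid in $D$ of volume at least $Ch^n\log(1/h)$. Since $\operatorname{vol}E(p,t)=ct^{n+r}$, Proposition 2(3) gives
$$\max_{x\in nd(X)}u(x)^{1/2}\le C\bigl(h^n\log(1/h)\bigr)^{1/(n+r)}. \tag{5}$$
For strongly concave objectives, the last two paragraphs of the proof above give the same bound for $d_{\mathcal H}(nd(X),W)$. Hence, in the setting of Theorem 1, almost every lattice loses a power of $h$ against random sampling whenever $g>r$.

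### 4.2 Number

We count the nondominated points at the scale $\delta=h^{n/(n+r)}$.

- For $p\in P^\circ$ and $\zeta\in K(p)$, write $v=\xi+w$ with $\xi\in K(p)^\perp$ and $w\in K(p)$. Put
$$F_j(v)=\nabla f_j(p)\cdot\xi+H_j(\zeta,w)+\tfrac12H_j(w,w),\qquad B(p,\zeta)=\{v:\min_jF_j(v)\ge0\},$$
with the Hessians taken at $p$. The set $B(p,\zeta)$ is the limiting shape of the region dominating $p+\delta\zeta$.
- Each set $\{\min_jF_j\ge-\eta\}$ is compact, locally uniformly in $(p,\zeta)$. Indeed $\sum\lambda_jF_j\ge-\eta$ bounds $w$. The numbers $\nabla f_j(p)\cdot\xi$ are then bounded below, and a positive combination of them vanishes, so $\xi$ is bounded.
- Let $S_p(\xi+w)=\delta^{-2}\xi+\delta^{-1}w$. Then $hS_p$ has determinant one.
- Let $\chi_h(p,\zeta)=1$ if $(p,\delta\zeta)$ are the coordinates of a point $y\in U$ with $[y]\in N_h$, and $\chi_h=0$ otherwise.

For $0<R\le\infty$, define
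$$I_h^R=\int_\Sigma\int_{|\zeta|\le R}\chi_h\,d\zeta\,d\nu,\qquad I^R=\int_{P^\circ}\int_{|\zeta|\le R}\mu\{\Lambda':\Lambda'\cap B(p,\zeta)=\{0\}\}\,d\zeta\,d\nu .$$
Put $I(f)=I^\infty$. The Voronoi cells of the grid have volume $h^n$, and those of $N_h$ accumulate only on $W$, by Proposition 3. Since $h^{-n}\delta^{n-r}=\delta^{-2r}$, for each $\Lambda$ we have
$$\delta^{2r}\,\#N_h=(1+o(1))\,I_h^\infty. \tag{6}$$

**Proposition 6.** *Fix $\Lambda$ and a sequence $h\to0$. Suppose that for all $\alpha\in C_c(P^\circ)$ and $\Phi\in C_c(X_n)$,*
$$\int\alpha(p)\,\Phi(hS_p\Lambda)\,d\nu(p)\to\int\alpha\,d\nu\int\Phi\,d\mu. \tag{7}$$
*Then $I_h^R\to I^R$ for every finite $R$.*

*Proof.* On a compact subset of $\Sigma\setminus W$, the function $\chi_h$ eventually vanishes for $|\zeta|\le R$. By (R2), it therefore suffices to prove the convergence with a weight $\alpha\in C_c(P^\circ)$, $\alpha\ge0$.

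Let $p\in\operatorname{supp}\alpha$, $|\zeta|\le R$ and $x=[p+\delta\zeta]=p+\delta\zeta+o(\delta)$. By Taylor's formula,
$$\delta^{-2}\bigl(f_j(x+S_p^{-1}v)-f_j(x)\bigr)\to F_j(v),$$
uniformly in $(p,\zeta)$ and for bounded $v$. By Proposition 2(2), the vectors $v$ with $f(x+S_p^{-1}v)\ge f(x)$ stay bounded.

For $\eta>0$, consider two sets of triples $(p,\zeta,\Lambda')$. The set $\mathcal O_\eta$ requires that $\Lambda'$ have no nonzero point in $\{\min F_j\ge-\eta\}$. The set $\mathcal F_\eta$ requires that $\Lambda'$ miss $\{\min F_j>\eta\}$. The first is open and the second is closed. For small $h$, the preceding paragraph gives
$$\mathbf 1_{\mathcal O_\eta}(p,\zeta,hS_p\Lambda)\le\chi_h(p,\zeta)\le\mathbf 1_{\mathcal F_\eta}(p,\zeta,hS_p\Lambda).$$

By (7), the image of $\alpha\,d\zeta\,d\nu$ under $(p,\zeta)\mapsto(p,\zeta,hS_p\Lambda)$ converges weakly to $\alpha\,d\zeta\,d\nu\,d\mu$. So the lower and upper limits of $\iint\alpha\chi_h$ lie between the limit measures of $\mathcal O_\eta$ and $\mathcal F_\eta$. The same holds for the weighted version of $I^R$.

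By (L2), the sections of $\mathcal O_\eta$ and $\mathcal F_\eta$ at $(p,\zeta)$ differ in $\mu$-measure by at most $\operatorname{vol}\{|\min F_j|\le\eta\}$. This tends to zero with $\eta$, because each $F_j$ is a nonzero polynomial. □

**Proposition 7.** *Suppose that $\rho h\le c\delta$, $|\zeta|\ge1$ and $\chi_h(p,\zeta)=1$. Then some nonzero $q\in\Lambda^*$ satisfies (2) at $p$, with $t=\delta|\zeta|$.*

*Proof.* The point $x=[p+\delta\zeta]$ is at distance comparable to $t$ from both $p$ and $\Sigma$. Propositions 2(1) and 3 give (2) at some $p'\in\Sigma$ with $|p'-p|\le Ct$. Since $\|\pi_p-\pi_{p'}\|\le Ct$, it also holds at $p$, with a larger constant. □

**Theorem 2.** *Let $f$ be regular, with $K(p)\ne K(p')$ for $\nu\times\nu$-almost all pairs in $P^\circ$. Then $0<I(f)<\infty$, and*
$$h^{2nr/(n+r)}\,\#N_h\to I(f)\quad\text{in }\mu\text{-probability as }h\to0 .$$

*Proof.* Put $\Phi_0=\Phi-\int\Phi\,d\mu$. The mean square of the difference between the two sides of (7) is
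$$\iint\alpha(p)\alpha(p')\int\Phi_0(S_pS_{p'}^{-1}\Lambda')\,\Phi_0(\Lambda')\,d\mu(\Lambda')\,d\nu(p)\,d\nu(p').$$
If $w\in K(p')\setminus K(p)$, then $|S_pS_{p'}^{-1}w|\ge\delta^{-1}|w-\pi_pw|\to\infty$. By (L4) and dominated convergence, the mean square tends to zero.

Using a countable dense family of test functions, we see that every sequence $h\to0$ has a subsequence along which (7) holds for almost every $\Lambda$. By Proposition 6, $I_h^R\to I^R$ in probability.

The region (2) with $t=\delta|\zeta|$ has volume at most $Ch^n/t^{n+r}=C|\zeta|^{-(n+r)}$. Recall that $\zeta$ ranges over a space of dimension $n-r$. Proposition 7 and (L2) therefore give, for $R\ge1$,
$$\int_{\{\rho h\le c\delta\}}(I_h^\infty-I_h^R)\,d\mu\le CR^{-2r}.$$
The domain of integration exhausts $X_n$ as $h\to0$. Fatou's lemma shows that $I(f)<\infty$, and Markov's inequality shows that $I_h^\infty\to I(f)$ in probability. Now use (6).

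Finally, $\operatorname{vol}B(p,\zeta)$ is homogeneous of degree $n+r$ in $\zeta$. By (L2), the integrand of $I(f)$ is positive for small $\zeta$. □

### 4.3 Two Objectives in the Plane

For $n=m=2$ the constant can be computed. The computation reduces to a saw-tooth envelope, like the one in the scalar Pijavskiĭ-Shubert algorithm, built on the denominators of the rational numbers. For $a,b>0$ and $\Lambda'\in X_2$, put
$$Z_{a,b}(\Lambda')=\min\{w+a(\sigma/w)^++b(\sigma/w)^-:\ (w,\sigma)\in\Lambda',\ w>0\},$$
where $x^\pm=\max\{\pm x,0\}$. This is a continuous function of $\Lambda'$. Also put
$$c_*=\frac6{\pi^2}\,\frac{\Gamma(2/3)^2}{\Gamma(4/3)} .$$

**Proposition 8.** *If $a\le b$, then*
$$\int Z_{a,b}\,d\mu=\int Z_{b,a}\,d\mu=\frac34\,c_*\,a^{1/3}\,\frac{a+2b}{a+b}.$$

*Proof.* The first equality follows by reflection. Put $\bar a=aT^3$ and $\bar b=bT^3$. On the second family of lattices in (L5), with $\theta\in[0,1]$, we have $Z_{a,b}=z(\theta)/T$, where
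$$z(\theta)=\min_{l/d\in[0,1]}\bigl(d+\bar a\,(l/d-\theta)^++\bar b\,(\theta-l/d)^+\bigr).$$

For $t\ge2$, Dirichlet's theorem gives a fraction with $d\le t/2$ and $|\theta-l/d|\le2/(dt)$. If $z(\theta)>t$, this forces $d<4\bar b/t^2$. Summing the lengths of the corresponding intervals, we find that $\{z>t\}$ has measure at most $32\bar b/t^3$. So the functions $z/T$ are uniformly integrable, and (L5) gives
$$\int Z_{a,b}\,d\mu=\lim_{T\to\infty}T^{-1}\int_0^1z\,d\theta .$$

In the $(\theta,y)$-plane, use the coordinates $X=y+\bar a\theta$ and $Y=y-\bar b\theta$, whose Jacobian has modulus $\bar a+\bar b$. The epigraph of the term belonging to $l/d$ becomes the upper right quadrant with corner $(d+\bar al/d,\ d-\bar bl/d)$.

Every reduced fraction in $(0,1)$ is the mediant of a left and a right parent. Their denominators $(d_1,d_2)$ run exactly once through the coprime pairs of positive integers. Put $d=d_1+d_2$ and $M=d_1d_2d$. Label the corners of the two parents by $1,2$ and that of the mediant by $0$. Then
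$$X_0>X_1,\qquad Y_0>Y_2,\qquad X_2-X_0=\frac{\bar a-M}{dd_2},\qquad Y_1-Y_0=\frac{\bar b-M}{dd_1}.$$

If $M\ge\bar a$, the quadrant of the mediant lies in that of its right parent, and it can be omitted. Since $M$ increases from parent to child, the remaining fractions can be inserted in order of denominator, each between its two parents. The corners always form a staircase. Each insertion adds the rectangle $[X_0,X_2]\times[Y_0,Y_1]$, which lies between the parents in the variable $\theta$. Starting from $0/1$ and $1/1$, we obtain
$$(\bar a+\bar b)\int_0^1z\,d\theta=\bar a+\bar b+\frac{\bar a\bar b}2-\sum_{M<\bar a}\frac{(\bar a-M)(\bar b-M)}{Md}.$$

Inserting a mediant decreases the sum of the squared gaps between consecutive fractions by
$$(d_1d_2)^{-2}-(d_1d)^{-2}-(dd_2)^{-2}=\frac2{Md}.$$
That sum goes from $1$ to $0$, so $\sum1/(Md)=1/2$. Therefore
$$(\bar a+\bar b)\int_0^1z\,d\theta=\bar a+\bar b+\bar a\bar b\sum_{M\ge\bar a}\frac1{Md}+\sum_{M<\bar a}\frac{\bar a+\bar b-M}{d}. \tag{8}$$

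Let $\mathcal S(t)=\sum_{M<t}1/d$, and let $\mathcal S_0(t)$ be the same sum without the coprimality condition. The summand decreases in each variable. So $\mathcal S_0(t)$ is bounded by, and asymptotic to,
$$\iint_{\substack{x,y>0\\xy(x+y)<t}}\frac{dx\,dy}{x+y}=t^{1/3}\int_0^1\bigl(s(1-s)\bigr)^{-1/3}ds=t^{1/3}\,\frac{\Gamma(2/3)^2}{\Gamma(4/3)} .$$
Pairs with greatest common divisor $e$ contribute $e^{-1}\mathcal S(t/e^3)$ to $\mathcal S_0(t)$. Möbius inversion and dominated convergence then give $\mathcal S(t)\sim c_*t^{1/3}$.

By partial summation, $\sum_{M\ge\bar a}1/(Md)\sim\frac12c_*\bar a^{-2/3}$ and $\sum_{M<\bar a}M/d\sim\frac14c_*\bar a^{4/3}$. Hence (8) is asymptotic to $\frac34c_*\bar a^{1/3}(\bar a+2\bar b)$. □

Let $\theta(p)$ be the angle of the line $K(p)$, regarded as a function of arc length on $\Sigma$, and let $e$ be a unit vector of $K(p)$. On $P^\circ$, the curvatures of the level lines are $\kappa_j=-H_j(e,e)/|\nabla f_j|$. Put $\kappa=\max\{\kappa_0,\kappa_1\}$.

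**Theorem 3.** *Let $n=m=2$ and let $f$ be regular. Suppose that $\theta'$ and $\theta''$ have no common zero on $W$. Then $h^{4/3}\#N_h\to I(f)$ for every lattice. If moreover $\kappa_0,\kappa_1>0$ on $P^\circ$, as holds for strongly concave objectives, then*
$$I(f)=\frac{9\cdot2^{1/3}\,\Gamma(2/3)^2}{2\pi^2\,\Gamma(4/3)}\int_{P^\circ}\kappa^{-1/3}\Bigl(1+\frac{\kappa}{\kappa_0+\kappa_1}\Bigr)\,d\nu. \tag{9}$$
*The numerical factor is approximately $1.18$.*

*Proof.* Shrink $\Sigma$ so that $\theta$ has only finitely many critical points, all nondegenerate. We have $hS_p=R_\theta\operatorname{diag}(h^{1/3},h^{-1/3})R_{-\theta}$. Apply (L5) on short arcs where $\theta'\ne0$, treating the left factor $R_\theta$ as constant by uniform continuity of $\Phi$. This proves (7) for every $\Lambda$, so $I_h^R\to I^R$.

For $t=\delta|\zeta|$, the angles at which (2) has a nonzero solution in $\Lambda^*$ have measure at most
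$$\sum_{\substack{q\in\Lambda^*\\0<|q|\le Ch/t^2}}\frac{Ch}{t|q|}\le C(\Lambda)\frac{h^2}{t^3}=C(\Lambda)|\zeta|^{-3}.$$
Since the critical points of $\theta$ are nondegenerate, the corresponding points $p$ have measure at most $C(\Lambda)|\zeta|^{-3/2}$. Proposition 7 gives $I_h^\infty-I_h^R\le C(\Lambda)R^{-1/2}$, and the limit follows from (6).

Now let $\kappa_0,\kappa_1>0$. Write $\zeta=-\tau e$ with $\tau>0$, and $v=we+\sigma\nabla f_1/|\nabla f_1|$. The set $B(p,\zeta)$ is given by
$$-\tfrac12\kappa_1w(2\tau-w)\le\sigma\le\tfrac12\kappa_0w(2\tau-w).$$
A lattice has no nonzero point in it exactly when $2\tau<Z_{2/\kappa_0,\,2/\kappa_1}$. The other sign of $\zeta$ contributes equally, by reflection. So the inner integral in $I(f)$ is the mean of $Z_{2/\kappa_0,\,2/\kappa_1}$, and Proposition 8 gives (9). □

## 5 Benchmarks

The following examples are worked out analytically.

### 5.1 DTLZ2 with Three Variables and Two Objectives

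This is the problem used for the comparison in [12]. Its Pareto set is the segment $x_2=x_3=1/2$, which reaches the boundary, so the problem is not regular. Every dyadic grid point off the segment is dominated by its projection onto the segment, which is again a grid point. Hence all the nondominated points of mPS are exactly optimal, and no competing method could dominate any of them. The accuracy observed on this problem comes from its alignment with the grid.

### 5.2 Two Quadratics in the Plane

On $[-1,2]^2$, take
$$f_0=-(x_1-1)^2-2x_2^2,\qquad f_1=-2x_1^2-(x_2-1)^2 .$$
The Pareto set consists of the points $\bigl(\frac{1-s}{1+s},\frac s{2-s}\bigr)$ with $0\le s\le1$, and $K$ is spanned by $(1+s,\,2-s)$. So $\theta'\ne0$ and $g=n=2$. On every lattice, including the usual dyadic one, mPS returns $(I(f)+o(1))h^{-4/3}$ nondominated points, with $I(f)$ given by (9). Their Hausdorff error has exact order $h^{1/2}$. By (5), a random sample of equal density achieves $O(h^{2/3}\log^{1/3}(1/h))$.

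### 5.3 A Three-Dimensional Version

Subtract $x_3^2$ from both objectives, so that $n=3$ and $g=2$. For almost every lattice the Hausdorff error is $h^{3/5+o(1)}$ along the iterations, while random sampling attains the exponent $3/4$. The number of nondominated points is asymptotic, in probability, to a constant times $h^{-3/2}$.

On an axis-parallel grid having $x_3=0$ as one of its planes, all the nondominated points lie in that plane. The exponents are then $1/2$ and $4/3$, as in Section 5.2. So the exceptional lattices in Theorems 1 and 2 do occur.

## 6 Conclusions and Perspectives

For the regular problems covered by our theorems, the nondominated points of mPS live on two scales. Most of them lie at a distance of order $h^{n/(n+r)}$ from the Pareto set, and this scale fixes their number. When $g>r$, resonances place a few of them much farther away, and these fix the error in the Hausdorff sense adopted in [11,12].

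Estimate (5) uses only the fact that the sample meets all ellipsoids of a given volume. The loss is thus due to periodicity, and a deterministic sample with that property would avoid it. This suggests combining the Lipschitz discarding test with nonperiodic samples inside the active cells.

Several questions remain. For $n\ge3$ we have proved the limit law only in probability, and we have no closed form for its constant. Without concavity, our upper bound concerns the optimality gap rather than the Hausdorff distance. Cusps and optima on the boundary lie outside our assumptions, and they may change the exponents.
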